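# Weight-blind baseline control runs every finite automaton in bistable, strongly disordered recurrent networks

Claude

*Autonomous unpublished manuscript*

**Modulating the mean and variance of its baseline input can move a random recurrent network into bistable phases, where it holds a binary decision. How much more can these two knobs achieve when nothing is trained and the controller does not know the couplings? We study the discrete-time sigmoidal network with Gaussian couplings of mean $J_0/N$ and variance $g^2/N$, in the strongly disordered regime $|J_0|<2g^2$. Its mean-field dynamics obey a zero–one law. If some constant or periodic baseline robustly stores one bit, then time-varying baselines run every finite automaton, with the state reported by the mean firing rate. The baseline sequences depend only on the automaton and on $(J_0,g)$. They tolerate errors that are inverse polynomial in the number $K$ of states. With high probability, a network of $N\ge K^{O(1)}$ neurons executes all programs of up to $N/K^{O(1)}$ instructions. If the static mean-field equations have a solution that is unstable but not chaotic, then with high probability the finite network runs automata with $N^c$ states without ever making an error. We verify this condition for all $g\ge18$ and $0\le J_0<2g^2$.**

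Recurrent neural networks | Mean field theory | Hysteresis | Finite automata

Arousal and movement shift the background currents received by cortical neurons. Ogawa, Fumarola and Mazzucato (1) modeled these shifts through the mean $\mu$ and variance $\sigma^2$ of a quenched input to a random recurrent network. They found bistable phases and hysteresis, and used them to switch between two binary tasks without changing any synapse. They also identified the limitation of this approach: the phase diagram has few bistable phases, so the task repertoire appears small.

Later work enlarged the repertoire by learning a separate bias for every neuron (2). This gives up the most distinctive feature of the original proposal. A learned bias is tailored to one coupling matrix, whereas $\mu$ and $\sigma$ have the same macroscopic effect on almost every network in the ensemble. We call such control *weight-blind*.

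Here we show that the limitation disappears when the two knobs vary in time. For $|J_0|<2g^2$, a single bistable point in the phase diagram implies that the mean-field dynamics can implement every finite automaton. We then transfer this result to finite networks, for a number of instructions proportional to $N$ at fixed automaton size. When an unstable, non-chaotic mean-field solution exists, we remove the time limit altogether.

> **Significance Statement**
>
> Diffuse modulatory signals carry no information about the wiring of the circuit they reach. We prove that two such signals, if fast and precise enough, can turn a large, strongly disordered, bistable model circuit into a programmable finite-state machine. No couplings, biases or readout weights are fitted, and one set of signals works for almost all realizations of the circuit.

## Results

We consider the network of Ref. (1) with a time-dependent baseline,

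$$x_{t+1}=J\phi(x_t)+\mu_t\mathbf 1+\sigma_t z,\qquad J=\frac{J_0}{N}\mathbf 1\mathbf 1^{\top}+\frac{g}{\sqrt N}G,\qquad \phi(x)=\frac{1+\tanh x}{2}.\qquad[1]$$

The entries of $G\in\mathbb R^{N\times N}$ and $z\in\mathbb R^N$ are independent standard Gaussians, drawn once. The initial state $x_0$ is arbitrary but deterministic. The neuronal threshold is absorbed in $\mu_t$, which may have either sign.

The order parameters are $m_t=N^{-1}\sum_i\phi(x_{i,t})$ and $q_t=N^{-1}\sum_i\phi(x_{i,t})^2$. We write $s=(m,q)\in Q=[0,1]^2$. For a *field* $y=(M,C)$, let $\langle\cdot\rangle_y$ denote the Gaussian average with mean $M$ and variance $C$. A *baseline* $u=(\mu,\sigma^2)$ acts through the mean-field map

$$T_u(s)=\Psi(Bs+u),\qquad \Psi(y)=(m(y),q(y))=(\langle\phi\rangle_y,\langle\phi^2\rangle_y),\qquad B=\operatorname{diag}(J_0,g^2).\qquad[2]$$

A *schedule* $w$ is a finite nonempty sequence of baselines, and $T_w$ is the corresponding composition. An *$\eta$-orbit* of $w=(u_0,\dots,u_{n-1})$ is a sequence $s_0,\dots,s_n\in Q$ with $|s_{t+1}-T_{u_t}(s_t)|\le\eta$ at every step.

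**Definition.** A *$K$-state protocol with tolerance $\eta$* consists of:

- compact sets $X_1,\dots,X_K\subset Q$ whose $m$-coordinates lie in disjoint closed intervals $I_1,\dots,I_K$;
- for each $k$, a schedule $w_k$ all of whose $\eta$-orbits end in $X_k$;
- for each map $\tau$ of $\{1,\dots,K\}$ to itself, a schedule $w_\tau$ whose $\eta$-orbits from $X_k$ end in $X_{\tau(k)}$, for every $k$.

Each input letter of a $K$-state automaton acts as one such map $\tau$. A protocol therefore runs all $K$-state automata. The schedule for a letter does not depend on the current state, so all memory of past letters resides in the network.

**One bit implies every automaton.** Our first result is a zero–one law for Eq. 2.

**Theorem 1.** *Let $g>0$ and $|J_0|<2g^2$. The following are equivalent.*

*(a) There are a schedule $w$ and two disjoint nonempty compact subsets of $Q$, each mapped by $T_w$ into its own interior relative to $Q$.*

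*(b) $\sup_w\sup_{s\in Q}\|DT_w(s)\|=\infty$.*

*(c) There is $\alpha=\alpha(J_0,g)$ such that, for every $K\ge2$, there is a $K$-state protocol with tolerance $K^{-\alpha}$. Its schedules have length at most $K^\alpha$ and satisfy $|\mu|\le\alpha\log K$ and $\sigma\le\alpha$.*

Condition (a) holds whenever some constant baseline gives Eq. 2 two asymptotically stable fixed points. This is the bistability found numerically in Ref. (1) for $J_0=0.5$ and $g=5,6,12,18$. The underlying neuronal activity on either branch may be constant or chaotic.

The tolerance in (c) is optimal up to its exponent, because each $I_k\cap[0,1]$ has length at least $\eta$, which forces $\eta\le1/K$.

Some disorder is necessary. For $g=0$ and $J_0>2$ the dynamics are bistable, but every schedule acts on $m$ by an increasing function. No schedule can then exchange two states. We do not claim that the constant 2 in $|J_0|<2g^2$ is sharp.

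**One protocol serves almost every finite network.** A *program of length $n$* is a list $(k;\tau_1,\dots,\tau_n)$. The network *executes* it if, after receiving $w_k,w_{\tau_1},\dots,w_{\tau_n}$ in this order, its mean rate lies in $I_{\tau_n\circ\cdots\circ\tau_1(k)}$.

**Theorem 2.** *Suppose that $g>0$, $|J_0|<2g^2$ and the conditions of Theorem 1 hold, and use the protocols in (c). There is $\alpha'=\alpha'(J_0,g)$ with the following property. For all $K\ge2$, $N\ge K^{\alpha'}$ and $x_0$, with probability at least $1-\exp(-N/K^{\alpha'})$, the network executes every program of length at most $N/K^{\alpha'}$.*

**Error-free operation for all time.** Define

$$A(y)=D\Psi(y)B,\qquad \chi(y)=g^2\langle\phi'^2\rangle_y .$$

If $C\ge g^2q(y)$, then $\Psi(y)$ is a fixed point of Eq. 2 under the constant baseline $y-B\Psi(y)$. Its Jacobian is $A(y)$, and $\frac12\log\chi(y)$ is the mean-field Lyapunov exponent of the neuronal activity (1, 3).

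**Theorem 3.** *Let $g>0$ and $|J_0|<2g^2$. Suppose that some field $y_*$ satisfies*

$$C_*\ge g^2q(y_*),\qquad \text{spectral radius of }A(y_*)>1,\qquad \chi(y_*)<1.\qquad[3]$$

*Then there are $c>0$ and protocols as in Theorem 1(c) with the following property. For all large $N$, all $2\le K\le N^c$ and all $x_0$, with probability at least $1-\exp(-N^{1/6})$, the network executes every program of every length.*

*Condition [3] holds whenever $g\ge18$ and $J_0\ge0$.*

The theorem covers the couplings $J_0=0.5$, $g=18$ used in Ref. (1). Since all programs succeed on the same event, the program may even be chosen by an adversary who knows $J$.

**Multi-tasking and ergodicity breaking.** Theorems 2 and 3 apply to any task that can be solved with finite memory. Examples are delayed matching, context-dependent choice, modular counting and the composition of permutations. Changing tasks only changes which schedule each cue triggers.

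Under the hypotheses of Theorem 3, repeating $w_{\rm id}$ gives a single periodic baseline with $\lfloor N^c\rfloor$ network trajectories that remain distinguishable forever. Their mean rates, sampled once per period, stay in disjoint intervals.

**Mechanism.** The boundary between two basins provides amplification, from which we build an unstable periodic orbit (Note S1). Position along its unstable curve serves as a register. Disorder converts this position into an input variance, which can either raise or lower the response. This produces a fold (Note S2). Repeated folds move the automaton states along a queue, correct the error of the state at the front, and reinsert it at a chosen position (Note S3). Notes S4 and S5 treat finite networks.

## Discussion

In the strongly disordered regime, the mean-field repertoire under weight-blind control has no intermediate level. Either no periodic baseline robustly stores a bit, or every finite automaton can be run.

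*Comparison with bias learning.* The closest universality theorem known to us is that of Williams et al. (2). They approximate finite-time trajectories with random weights by using biases to select a suitable subnetwork, and they leave the infinite-time problem open. Their targets are continuous systems, whereas ours are finite-state. Our controller needs no information about the realized weights, the network size is polynomial in the number of states, and Theorem 3 has no time limit. McGuire et al. (4) found numerically that random threshold changes give access to many limit cycles, without prescribing them.

*Automata in dynamical systems.* Networks with designed couplings can implement arbitrary automata (5, 6). Designed one-dimensional maps can robustly simulate Turing machines on unbounded domains (7), and the computational capacity of autonomous logistic maps is studied in Ref. (8). Here the nonlinearity is dictated by the ensemble. Two of our ingredients have well-known precedents: the use of unstable orbits for control (9), and the expressive power of non-monotone activations in very narrow networks (10).

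*Validity of mean-field theory.* Recursions such as Eq. 2 go back to Amari (11), and Moynot and Samuelides (12) proved mean-field limits for noisy networks over fixed time intervals. Note S4 combines the Gaussian conditioning method (13, 14) with a uniform law of large numbers. Conditioning exhausts the randomness of $J$ after $N$ steps. Note S5 passes this limit because the protocol erases microscopic memory while preserving macroscopic memory.

*Limitations.* Our schedules change at every time step and become more precise as $K$ grows. They establish what the model can compute and are not a description of slow arousal signals. We have not optimized the exponents. We do not know whether Theorem 3 holds without condition [3], or whether the results extend to continuous time.

## Materials and Methods

**Conventions.** Constants in $O(\cdot)$ depend only on $(J_0,g)$ and on objects already fixed in the construction. They never depend on $K$, $N$ or the program.

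**Gaussian averages.** We use $\partial_M\langle f\rangle=\langle f'\rangle$, $\partial_C\langle f\rangle=\frac12\langle f''\rangle$ and $\phi'=2\phi(1-\phi)$. The map $\Psi$ has bounded derivative on $C\ge0$ and is real-analytic on $C>0$. In particular, the maps $T_u$ share a Lipschitz constant.

**Saturating pulses.** Set $\mathbf e=(1,2)^\top$, and let $\mathbf k$ be the row vector $(-J_0,g^2)$. A *pulse with parameter $\epsilon$* is the baseline $(\frac12\log\epsilon^{-1},0)$. On the whole real line,

$$1-\phi=e^{-2x}+O(e^{-4x}),\qquad 1-\phi^2=2e^{-2x}+O(e^{-4x}),$$

and the first two derivatives of the remainders obey the same bound. Averaging shows that the pulse acts as

$$s\mapsto(1,1)-\epsilon\exp(2\mathbf ks)\,\mathbf e+O(\epsilon^2)\quad\text{in }C^1(Q).\qquad[4]$$

**Probabilistic tools.** We use the following standard facts (15).

- For $N$ independent samples from a distribution on $\mathbb R^d$, let $\Delta$ be the largest difference between the empirical and true probabilities of a half-space. The Vapnik–Chervonenkis bound gives $\mathbb E\Delta=O(\sqrt{d/N})$. The bounded-differences inequality gives $\mathbb P(\Delta>\mathbb E\Delta+\epsilon)\le e^{-2N\epsilon^2}$.
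- By Bernstein's inequality, an average of $N$ independent, uniformly subexponential variables deviates from its mean by a fixed amount with exponentially small probability.
- We have $\|G\|\le3\sqrt N$ and $|z|\le2\sqrt N$ outside an event of exponentially small probability.

# Supplementary Notes

## S1 From one bit to an amplifier

**Proof that (a) implies (b).** Let $X,X'$ be the two sets, and let $U$ be the set of points whose $T_w$-orbit enters $X$. It is nonempty and open in $Q$, and it misses $X'$. Choose $\eta>0$ such that every point of $Q$ within $\eta$ of $T_w(X)$ belongs to $X$.

If (b) fails, all iterates of $T_w$ have a common Lipschitz constant $L$. Every point of $Q$ within $\eta/L$ of a point of $U$ then belongs to $U$. So $U$ is also closed, which contradicts the connectedness of $Q$. ∎

Condition (c) implies (a) by taking $w=w_{\rm id}$. Until the end of Note S3 we assume (b) and prove (c).

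**Lemma 1.** *There is a schedule, called the loop, whose map $R$ has a fixed point $p\in(0,1)^2$ with these properties.*

1. *$R$ is analytic near $p$, and $DR(p)$ has real eigenvalues $\lambda>1$ and $\nu\in(-1,1)$.*
2. *The right and left eigenvectors for $\lambda$ can be normalized so that $\ell\mathbf e'=\ell\mathbf e=1$. The loop can be chosen to make the right eigenvector $\mathbf e'$ arbitrarily close to $\mathbf e$.*
3. *If $u_0$ is its first baseline, the field $Bp+u_0$ has variance greater than $g^2+1$.*

*Proof.* Call a sequence of fields $y_1,\dots,y_n$ a *path* if $C_{j+1}\ge g^2q(y_j)$ for all $j<n$. Applying a schedule to a state produces a path, and the derivative of the schedule is $P=A(y_n)\cdots A(y_1)$. Call a field *free* if $C>g^2+1$. A path that begins with a free field can be produced from any given state of $Q$ by a suitable schedule.

By (b), there are paths with arbitrarily large $\|P\|$. The first two derivatives of $\phi$ and $\phi^2$ are $O(\phi)$, so $\|A(y)\|=O(\sqrt{q(y)})$. Hence there is $c_0>0$ such that $\|A(y_j)\|\le1$ whenever $C_{j+1}<c_0$. An initial run of fields with $C<c_0$ therefore contributes a factor of bounded norm. Deleting this run and the last field, we obtain paths with

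$$C_1\ge c_0,\qquad \|BP\|\to\infty.\qquad[5]$$

We next attach an entrance and an exit. For a nonzero row $a$ and a nonzero column $b$,

$$aD\Psi(y)b=\langle b_1f'+\tfrac12b_2f''\rangle_y,\qquad f=a_1\phi+a_2\phi^2.$$

This cannot vanish on an open set. Otherwise, analyticity and the limit $C\to0$ would give $b_1f'+\frac12b_2f''=0$, which is impossible for the nonzero integrable function $f'$.

The free fields with $g^2q(y)<c_0$ form a nonempty open set. It therefore contains a finite subset on which the columns $D\Psi(y)B\mathbf e$ span $\mathbb R^2$, as do the rows $\mathbf kD\Psi(y)$. For each path in Eq. 5, prepend a suitable $y$ and append a suitable $y'$ from this finite set. The result is a path whose product $\tilde P=A(y')PA(y)$ satisfies

$$|\mathbf k\tilde P\mathbf e|\ge c_1\|BP\|\ge c_2\|\tilde P\|$$

with fixed $c_1,c_2>0$.

Let $p$ be the image of $\Psi(y')$ under a pulse with parameter $\epsilon$. Take the schedule that produces the extended path from $p$, and follow it by this pulse. The resulting map fixes $p$. By Eq. 4 its derivative there is

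$$-2\epsilon\exp(2\mathbf k\Psi(y'))\,\mathbf e\,\mathbf k\tilde P+O(\epsilon^2\|\tilde P\|).$$

Choose $\epsilon$ so that the rank-one term has eigenvalue $\pm2$. Along our sequence of paths, $\epsilon\to0$ and $\epsilon\|\tilde P\|$ stays bounded. The derivative is thus $\mathbf e\ell_0+O(\epsilon)$, where $\ell_0$ is bounded and $\ell_0\mathbf e=\pm2$.

Define the loop as this schedule applied twice. Its eigenvalues tend to $4$ and $0$. The spectral projection $\mathbf e'$ of $\mathbf e$ onto the leading eigenspace tends to $\mathbf e$. The first field is free, and all fields have positive variance, which gives analyticity. ∎

The next lemma is Poincaré's classical parametrization of an unstable curve (16), with a rate.

**Lemma 2.** *There is an analytic curve $W$, defined near $0$, with $W(0)=p$ and $W'(0)=\mathbf e'$. Uniformly for $\delta$ in a neighborhood of $0\in\mathbb R^2$,*

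$$R^n(p+\lambda^{-n}\delta)=W(\ell\delta)+O(\lambda^{-n/2}).$$

*Moreover, $R^j(p+\lambda^{-n}\delta)=p+O(|\delta|)$ for $0\le j\le n$.*

*Proof.* Work in $\mathbb C^2$ with the maximum norm in an eigenbasis. Near zero, $\|DR(p+\delta)\|\le\lambda(1+O(\|\delta\|))$. For small $r_0$, induction on $j\le n$ gives

$$\|DR^j\|\le\lambda^j\prod_{i<j}\bigl(1+O(r_0\lambda^{i-n})\bigr)\le2\lambda^j$$

on the ball of radius $2r_0\lambda^{-n}$ about $p$. This proves the last assertion. It also shows that $W_n(\delta)=R^n(p+\lambda^{-n}\delta)$ is 2-Lipschitz for $\|\delta\|\le2r_0$.

Put $L=DR(p)/\lambda$. Expanding the first application of $R$ gives

$$W_{n+1}(\delta)=W_n(L\delta)+O(\lambda^{-n}),\qquad\|\delta\|\le r_0.$$

Hence $W_n(\xi\mathbf e')$ converges to an analytic $W(\xi)$ with error $O(\lambda^{-n})$. The values $W(0)$ and $W'(0)$ pass to the limit. For general $\delta$, iterate the displayed relation $j=\lceil n/2\rceil$ times and use $L^j\delta=(\ell\delta)\mathbf e'+O(\lambda^{-j})$. ∎

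## S2 Disorder supplies a fold

**Lemma 3.** *Choose the loop with $\mathbf e'$ close enough to $\mathbf e$. For every sufficiently small $r>0$ there is a baseline $u_\sharp$ such that, with $h(s)=\exp(2\mathbf kT_{u_\sharp}(s))$, the analytic function $H=h\circ W$ is not monotone on $[-r,r]$.*

*Proof.* Let $\psi=-J_0\phi+g^2\phi^2$ and $U(y)=\langle\psi\rangle_y=\mathbf k\Psi(y)$. We need a baseline $u$ for which $\xi\mapsto U(BW(\xi)+u)$ is not monotone.

Set $\beta_0=J_0/(2g^2)$. The assumption $|J_0|<2g^2$ gives $|\beta_0|<1$ and $g^2(1+\beta_0)-J_0>0$. Choose a compact interval $\mathcal I\subset(-1,1)$, with $\beta_0$ in its interior, on which $g^2(1+\theta)-J_0>0$.

Write $BW'(\xi)=(\dot M,\dot C)$ and $\beta(\xi)=\dot M/\dot C$. Since $B\mathbf e=(J_0,2g^2)$, we may assume that $\dot C>0$ and $\beta(\xi)\in\operatorname{int}\mathcal I$ on $[-r,r]$.

Take $u=(2\theta v,v)$ with $\theta\in\mathcal I$ and $v$ large. At $(M,C)=BW(\xi)+u$, define

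$$Z_j=\int x^j\psi'(x)\,e^{Mx/C-x^2/(2C)}\,dx,\qquad j=0,1.$$

Differentiating the Gaussian density gives

$$\partial_MU=\frac{e^{-M^2/(2C)}}{\sqrt{2\pi C}}\,Z_0,\qquad \frac{\partial_CU}{\partial_MU}=-\frac{M}{2C}+\frac{Z_1}{2CZ_0}.$$

We have $M/(2C)=\theta+O(1/v)$ and $\psi'(x)=O(e^{-2|x|})$, so $Z_1$ stays bounded. The identity $(\phi^2)'=\phi'-\phi''/2$ and integration by parts show that, uniformly in $\theta$ and $\xi$,

$$Z_0\longrightarrow\bigl(g^2(1+\theta)-J_0\bigr)\int\phi'(x)e^{2\theta x}dx>0.$$

For large $v$ it follows that

$$\frac{d}{d\xi}U(BW(\xi)+u)=(\partial_MU)\,\dot C\,\bigl(\beta(\xi)-\theta+O(1/v)\bigr),\qquad(\partial_MU)\dot C>0.\qquad[6]$$

Suppose that all these functions of $\xi$ are monotone. At the two endpoints of $\mathcal I$ they are monotone in opposite directions. The values of $\theta$ that give nondecreasing and nonincreasing functions form two nonempty closed sets covering $\mathcal I$. These sets meet, so for each large $v$ some $\theta_v$ gives a constant function.

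By Eq. 6, $\beta(\xi)-\theta_v=O(1/v)$ for all $\xi$. Letting $v\to\infty$ shows that $\beta$ is constant. Thus $U$ takes a constant value $U_0$ on a segment of a line $M=M_0+\beta C$, where $|\beta|<1$. Equivalently,

$$\int\bigl(\psi(M_0+x)-U_0\bigr)e^{\beta x}e^{-x^2/(2C)}dx=0$$

for $C$ in an interval. Uniqueness of the Laplace transform in the variable $x^2$ implies

$$\psi(M_0+x)-U_0=-e^{-2\beta x}\bigl(\psi(M_0-x)-U_0\bigr).$$

This identity extends meromorphically. Since $\psi$ has period $i\pi$, it forces $e^{2\pi i\beta}=1$, and hence $\beta=0$. The poles of $\psi$ lie on the imaginary axis, so $M_0=0$. But

$$\psi(x)+\psi(-x)=-J_0+g^2\bigl(\phi(x)^2+(1-\phi(x))^2\bigr)$$

is not constant, a contradiction. ∎

Fix $r$ and $u_\sharp$ as in Lemma 3. We take $r$ small enough that Lemma 2 applies for $|\delta|\le3r$, and that the $m$-component of $W'$ is at least $1/2$ on $[-r,r]$. A *gate* is a map $\xi\mapsto aH(\xi)+b$.

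**Lemma 4.** *Let $\Lambda\ge2$, $\Lambda^{-1}\le-a\le\Lambda$ and $|b|\le\Lambda$. There are a schedule of length $O(\log\Lambda)$ and a tolerance $\eta\ge\Lambda^{-O(1)}$ with the following property. Every $\eta$-orbit from a state $s$ with $|ah(s)+b|\le r$ ends within $1/\Lambda$ of $W(ah(s)+b)$. The schedule has $|\mu|=O(\log\Lambda)$ and $\sigma=O(1)$.*

*Proof.* Apply $u_\sharp$, then a pulse with parameter $\epsilon=-a\lambda^{-n}$. By Eq. 4 the state becomes

$$(1,1)+\lambda^{-n}ah(s)\,\mathbf e+O(\Lambda^2\lambda^{-2n}).$$

Next run the loop $n$ times, adding $Bd$ to the very first baseline, where $d=p-(1,1)+\lambda^{-n}b\,\mathbf e$. This has the same effect as adding $d$ to the state. By Lemma 1(3), the modified baseline has positive variance once $\Lambda\lambda^{-n}$ is small.

The final state is $R^n(p+\lambda^{-n}\delta)$ with $\delta=(ah(s)+b)\mathbf e+O(\Lambda^2\lambda^{-n})$. By Lemma 2, it equals

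$$W(ah(s)+b)+O(\lambda^{-n/2}+\Lambda^2\lambda^{-n}).$$

Taking $n$ to be a large multiple of $\log\Lambda$ makes the error at most $1/(2\Lambda)$. An $\eta$-orbit stays within $\eta e^{O(n)}$ of the exact orbit at all times. This is at most $1/(2\Lambda)$ when $\eta$ is a suitable power of $1/\Lambda$. ∎

## S3 Automata from a single fold

**Lemma 5.** *For large $K$ there are closed intervals $Y_1,\dots,Y_K\subset[-r,r]$, with lengths and mutual distances at least $K^{-O(1)}$, and a tolerance $\eta_1\ge K^{-O(1)}$ with the following property.*

*For every $\tau$ there is a sequence of $K^{O(1)}$ gates, with $a<0$ and $|a|,|a|^{-1},|b|\le K^{O(1)}$, that carries each $Y_k$ into $Y_{\tau(k)}$ without leaving $[-r,r]$. This remains true if an error of size at most $\eta_1$ is added after every gate.*

*Proof.* In this note $\varepsilon=K^{-3}$. We first allow gates of both signs.

*Normalization.* Being analytic and not monotone, $H$ has a strict interior local extremum. Choose two points close to it, one on each side, at which $H$ has the same value. Change the coordinate $\xi$ affinely so that these points are $0$ and $1$. The gates then include all maps $\xi\mapsto aF(\xi)$, where $F$ is analytic near $[0,1]$, concave on $[0,1]$, positive on $(0,1)$, and satisfies

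$$F(1)=0,\qquad F(\xi)=\xi-\omega\xi^2+O(\xi^3),\qquad\omega>0.$$

Let $\xi_c\in(0,1)$ be its critical point.

We encode a *position* $\zeta>0$ by $\xi=\vartheta/\zeta$, with a scale $\vartheta\in\{\varepsilon,\varepsilon^7,-\varepsilon^7\}$. The gate $(\vartheta'/\vartheta)F$ changes the scale from $\vartheta$ to $\vartheta'$, and the position to

$$E_\vartheta(\zeta)=\frac{\vartheta}{F(\vartheta/\zeta)}.$$

We can therefore apply any sequence of the maps $E_\vartheta$ that begins with $E_{\varepsilon^7}$, with input and output both encoded at scale $\varepsilon^7$. When $|\vartheta|/\zeta$ is small,

$$E_\vartheta(\zeta)=\zeta+\omega\vartheta+O(\vartheta^2/\zeta).\qquad[7]$$

All positions below lie in $[\varepsilon/2,3K]$. We allow an error $\varepsilon^{22}$ in $\xi$ after each gate, which changes the position by $O(\varepsilon^{14})$.

*Shifts.* By Eq. 7, $E_{\pm\varepsilon^7}$ adds $\pm\omega\varepsilon^7+O(\varepsilon^{13})$ to the position. With $O(\varepsilon^{-7})$ repetitions, we can shift all positions by any common amount in $[-2,2]$, with error $O(\varepsilon^6)$, provided they remain in the stated range.

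*One round.* Call $\zeta$ a *front* position if $|\zeta-1|\le2\varepsilon^{3/2}$, and a *queue* position if $3/2\le\zeta\le2K+1$. Given $Z\in[1,2K]$, we construct a round with the effect

$$\text{front: }\ \zeta\mapsto Z+O(\varepsilon^2),\qquad\qquad\text{queue: }\ \zeta\mapsto\zeta-1+O(\varepsilon^2).\qquad[8]$$

1. Shift by $\varepsilon/\xi_c-1$. A front position is now within $O(\varepsilon^{3/2})$ of $\varepsilon/\xi_c$.

2. Apply $E_\varepsilon$ and shift by $\varepsilon/\xi_c-\varepsilon/F(\xi_c)$. Do this three times. Since $F'(\xi_c)=0$, each repetition replaces a deviation $\rho$ from $\varepsilon/\xi_c$ by $O(\rho^2/\varepsilon+\varepsilon^6)$. The front error becomes $O(\varepsilon^2)$, then $O(\varepsilon^3)$, then $O(\varepsilon^5)$. By Eq. 7, each repetition adds $D+O(\varepsilon^2)$ to a queue position, where $D=\omega\varepsilon+\varepsilon/\xi_c-\varepsilon/F(\xi_c)$.

3. The function $E_\varepsilon(\zeta)-\zeta$ tends to $+\infty$ as $\zeta\downarrow\varepsilon$, and is $O(\varepsilon)$ at $\varepsilon/\xi_c$. Choose $\zeta_*\in(\varepsilon,\varepsilon/\xi_c)$ with
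$$E_\varepsilon(\zeta_*)-\zeta_*=Z+3D+\omega\varepsilon.$$
Shift by $\zeta_*-\varepsilon/\xi_c$ and apply $E_\varepsilon$. We have $F(\varepsilon/\zeta_*)\ge\varepsilon/(3K)$, and the front error changes this value of $F$ by $O(\varepsilon^4)$. The front therefore lands at $E_\varepsilon(\zeta_*)$ with error $O(K^2\varepsilon^3)=O(\varepsilon^2)$.

4. A queue position that began at $\zeta$ is now at $\zeta-1+3D+\zeta_*+\omega\varepsilon+O(\varepsilon^2)$. Shifting by $-(3D+\zeta_*+\omega\varepsilon)$ gives Eq. 8.

*The full map.* Set $Y_k=\{\varepsilon^7/\zeta:|\zeta-k|\le\varepsilon^{3/2}\}$. Apply the negligible initial map $E_{\varepsilon^7}$, and then $K$ rounds, using $Z=K+\tau(k)-k$ in round $k$.

A point that starts near $k$ advances through the queue and is at the front in round $k$. It is sent to $K+\tau(k)-k$, and the remaining $K-k$ rounds bring it to $\tau(k)$. The accumulated error is $O(K\varepsilon^2)=o(\varepsilon^{3/2})$, and the initial error is erased in round $k$. Hence the point ends in $Y_{\tau(k)}$. All encoded values lie in $[-O(\varepsilon^6),1]$, which is inside the original domain for large $K$.

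*Signs.* Return to the original coordinate and choose $\xi_0\in(-r,r)$ with $H'(\xi_0)>0$. Put $\rho=\varepsilon^{23}$. Replace each gate with $a>0$ by the pair

$$\xi'=\xi_0-\rho\,(aH(\xi)+b),\qquad \xi''=\frac{H(\xi_0)-H(\xi')}{\rho H'(\xi_0)}.$$

Both gates have negative coefficients. Even with errors of size $\eta_1=\rho^2$ after each, we have $\xi'\in[-r,r]$ and $\xi''=aH(\xi)+b+O(\rho)$. This is within the error allowed above. ∎

**Proof that (b) implies (c).** It suffices to treat large $K$, since a larger protocol contains a smaller one. Let $\Lambda$ be a large power of $K$, and let $X_k$ consist of the points of $Q$ within $1/\Lambda$ of $W(Y_k)$. The $m$-component of $W'$ is at least $1/2$, so the $m$-coordinates of these sets lie in disjoint intervals.

Construct $w_\tau$ by replacing each gate of Lemma 5 by its schedule from Lemma 4. Consider an $\eta$-orbit that starts within $1/\Lambda$ of $W(\xi_0)$, where $\xi_0\in Y_k$. Let $s^{(j)}$ be its state before gate $j=0,1,\dots$, and set $\xi_{j+1}=a_jh(s^{(j)})+b_j$. If $|s^{(j)}-W(\xi_j)|\le1/\Lambda$, then

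$$|\xi_{j+1}-a_jH(\xi_j)-b_j|=O(|a_j|/\Lambda)\le\eta_1.$$

Lemma 5 gives $|\xi_{j+1}|\le r$, and Lemma 4 then gives $|s^{(j+1)}-W(\xi_{j+1})|\le1/\Lambda$. By induction, the orbit ends in $X_{\tau(k)}$.

For $w_k$, use Lemma 4 with $a=-1/\Lambda$ and $b$ the midpoint of $Y_k$. Since $h$ is bounded on $Q$, we have $ah(s)+b\in Y_k$ for every $s$. The bounds on lengths, baselines and tolerance follow from the two lemmas. This proves Theorem 1. ∎

## S4 Finite networks

Call unit vectors $v_1,\dots,v_n\in\mathbb R^N$ *adaptive* if each $v_j$ is a measurable function of $z,Gv_1,\dots,Gv_{j-1}$.

**Lemma 6.** *Let $v_1,\dots,v_n$ be adaptive, with $n\le N$. There are an $N\times n$ standard Gaussian matrix $\Gamma$, independent of $z$, and random vectors $\tilde v_j\in\mathbb R^n$ with the same inner products as the $v_j$, such that $Gv_j=\Gamma\tilde v_j$.*

*For $\epsilon>0$, the following holds with probability at least $1-e^{-N\epsilon^2}$, simultaneously for all $j$ and all real $M,\gamma,\sigma$. The pair formed by the empirical mean and second moment of $\phi(M\mathbf 1+\gamma Gv_j+\sigma z)$ is within $O(\sqrt{n/N})+\epsilon$ of $\Psi(M,\gamma^2+\sigma^2)$.*

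*Proof.* Apply Gram–Schmidt to obtain orthonormal vectors $o_1,\dots,o_n$, choosing a new orthogonal direction measurably whenever $v_j$ lies in the previous span. Given $z,Go_1,\dots,Go_{j-1}$, the vector $o_j$ is determined and $Go_j$ is standard Gaussian. Take $\Gamma=(Go_1,\dots,Go_n)$, and let $\tilde v_j$ be the coordinates of $v_j$ in this basis.

The rows of $(\Gamma,z)$ are independent standard Gaussian vectors in $\mathbb R^{n+1}$. Let $\Delta$ be their half-space discrepancy. Since $\phi$ and $\phi^2$ are distribution functions, their compositions with affine functions are mixtures of half-space indicators. Each of the two empirical moments is therefore within $\Delta$ of its Gaussian value, uniformly over all affine functions. The bounds on $\Delta$ in Methods finish the proof. ∎

**Proof of Theorem 2.** With $v_t=\phi(x_t)/|\phi(x_t)|$, Eq. 1 becomes

$$x_{t+1}=(J_0m_t+\mu_t)\mathbf 1+g\sqrt{q_t}\,Gv_t+\sigma_tz.\qquad[9]$$

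For a fixed program, the vectors $v_t$ are adaptive. A program of length $n=\lfloor N/K^{\alpha'}\rfloor$ takes at most $2NK^{\alpha-\alpha'}$ steps. For large $\alpha'$, Lemma 6 shows that its order parameters form a $K^{-\alpha}$-orbit, except with probability $\exp(-NK^{-2\alpha}/4)$. The program and all its prefixes are then executed.

There are $K^{1+Kn}\le\exp(2NK^{2-\alpha'})$ such programs. A union bound gives the theorem for large $\alpha'$. ∎

## S5 Infinite time

**Verification of condition [3].** Let $g\ge18$ and $J_0\ge0$. Take $C=1/5$, and choose $M<0$ so that $g^2e^{4M+8C}=C$. The bounds $\phi\le e^{2x}$ and $\phi'\le2\phi$ give $g^2q\le C$ and $\chi\le4/5$.

With $X=e^{2x}$,

$$\tfrac12(\phi^2)''=\frac{4X^2(2-X)}{(1+X)^4}\ge8X^2-36X^3,$$

because $(2-9X)(1+X)^4=2-X-24X^2-46X^3-34X^4-9X^5$. Averaging gives

$$g^2\partial_Cq\ge C\left(8-\frac{36\sqrt C\,e^{6C}}{g}\right)>\frac15\left(8-\frac{36\times1.49}{18}\right)>1.$$

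Moreover, $\partial_Cm>0$, since $M<0$ and $\phi''$ is odd and positive on the negative axis. Thus $A(y)$ is a nonnegative matrix with a diagonal entry greater than one. Its spectral radius exceeds one.

**A microscopically contracting protocol.** Now assume [3], which implies (b). In Lemma 1 use the constant paths $y_*,\dots,y_*$. They satisfy Eq. 5 with $c_0=C_*$.

We always have $\chi\le g^2/4$. Also $\chi(y_*)<1$, and a pulse with parameter $\epsilon$ has $\chi=O(\epsilon^2)$. We can therefore choose the loop so that the product of $\chi$ over its fields is at most $1/4$.

By Lemma 2 and the proof of Lemma 4, the fields in every run of the loop are within $O(r+1/\Lambda)$ of those on the periodic orbit. Choose $r$ small and $\Lambda$ large. Every $\eta$-orbit of a program then splits into blocks of bounded length on which the product of $\chi$ is at most $1/2$. Each block is either one run of the loop, or $u_\sharp$ followed by a pulse. The field means are also bounded below.

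Consequently there are constants $q_*,c_3>0$ such that the fields $y_t=Bs_t+u_t$ of any such orbit satisfy

$$q(y_t)\ge q_*,\qquad\prod_{j=t}^{t+n-1}\chi(y_j)\le c_3e^{-n/c_3}.\qquad[10]$$

These bounds also hold on initial segments of $\eta$-orbits, which can be completed using the exact dynamics.

Take $c=1/(3\alpha)$, so that $\eta\ge N^{-1/3}$ for $K\le N^c$. To prove Theorem 3, it suffices to show that with the stated probability

$$|s_{t+1}-T_{u_t}(s_t)|\le N^{-1/3}\qquad[11]$$

at every step of every program.

**A driven network on the sphere.** We treat the order parameters as external inputs. For a *drive* $d=(M,\gamma,\sigma)\in[-N,N]\times[0,g]\times[0,N]$ and $v\ne0$, define

$$f_d(v)=\frac{\phi(M\mathbf 1+\gamma Gv/|v|+\sigma z)}{\sqrt N},\qquad \Phi_d(v)=\frac{f_d(v)}{|f_d(v)|},$$

$$y(d)=(M,\gamma^2+\sigma^2),\qquad\kappa(d)=\frac{\gamma^2\langle\phi'^2\rangle_{y(d)}}{q(y(d))},\qquad S(f)=\Bigl(N^{-1/2}\sum_if_i,\ |f|^2\Bigr).$$

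By Eq. 9, the actual network has $v_{t+1}=\Phi_{d_t}(v_t)$ and $s_{t+1}=S(f_{d_t}(v_t))$, where $d_t=(J_0m_t+\mu_t,g\sqrt{q_t},\sigma_t)$. Its drives satisfy $y(d_t)=y_t$ and $\kappa(d_t)=\chi(y_t)\,q_t/q(y_t)$.

Call a drive sequence *good* if $q(y(d))\ge q_*$ throughout and the product of $\kappa$ over any $n_0$ consecutive steps is at most $1/2$. Suppose that Eq. 11 holds for all steps before time $t$. Over any window of $n_0$ steps in $\{0,\dots,t\}$, the ratios $q_j/q(y_j)$ telescope to at most $2/q_*$, for large $N$. By Eq. 10 we can thus fix a constant $n_0$ for which $d_0,\dots,d_t$ is good.

**Step 1: two trajectories under a fixed drive.** Fix a deterministic good sequence of length $O(\log N)$, and follow two trajectories of the maps $\Phi_d$ on the unit sphere. The first starts from $v_0$. The second starts at a fixed time, from a fixed function of the first trajectory's current state.

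Together they form an adaptive sequence of $O(\log N)$ vectors. By Lemma 6, except with probability $\exp(-N^{1/5})$,

$$|S(f_d(v))-\Psi(y(d))|\le2N^{-2/5}\qquad[12]$$

at every step of both trajectories.

We next bound their distance. Let $\Gamma_i$ be the rows of the matrix in Lemma 6. For unit vectors $\tilde v,\tilde v',\tilde w$, consider

$$V=\frac{\gamma^2}{N}\sum_i(\Gamma_i\tilde w)^2\left(\int_0^1\phi'\bigl(M+\gamma\Gamma_i(\theta\tilde v+(1-\theta)\tilde v')+\sigma z_i\bigr)\,d\theta\right)^2.$$

For fixed vectors this is an average of independent, uniformly subexponential variables. When all $|\Gamma_i|\le N$, it is $O(N^3)$-Lipschitz in the three vectors. Its mean is $O(1)$-Lipschitz. Bernstein's inequality and a net of $\exp(O(\log^2N))$ points show that $V$ is uniformly within any prescribed constant of its mean, outside an event of exponentially small probability.

For $\tilde w=(\tilde v-\tilde v')/|\tilde v-\tilde v'|$, the mean of $V$ is at most $\gamma^2\langle\phi'^2\rangle_{y(d)}$. Indeed, jointly Gaussian variables $X,X'$ with the same law satisfy

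$$\mathbb E(\phi(X)-\phi(X'))^2\le\mathbb E\phi'(X)^2\;\mathbb E(X-X')^2.$$

This follows from the Hermite expansion and the inequality $1-\varrho^j\le j(1-\varrho)$ for $|\varrho|\le1$.

At the coordinates of the two trajectories, $V=|f_d(v)-f_d(v')|^2/|v-v'|^2$. We combine this with Eq. 12 and the elementary inequality

$$\left|\frac f{|f|}-\frac{f'}{|f'|}\right|^2\le\frac{|f-f'|^2}{|f|\,|f'|}.$$

For any fixed $\epsilon_0>0$ and large $N$, we obtain at every step

$$|\Phi_d(v)-\Phi_d(v')|^2\le(\kappa(d)+\epsilon_0)\,|v-v'|^2.$$

On good sequences $\kappa$ is bounded. Choose $\epsilon_0$ so that the product of $\kappa+\epsilon_0$ over $n_0$ steps is at most $3/4$. Then there is a constant $c_4$ such that

$$\text{in }j\text{ steps, the distance is multiplied by at most }c_4e^{-j/c_4}.\qquad[13]$$

Eqs. 12 and 13 hold together except with probability $2\exp(-N^{1/5})$.

**Step 2: all drives and all nearby states.** Assume $\|G\|\le3\sqrt N$ and $|z|\le2\sqrt N$. Wherever $1/2\le|v|\le2$ and $|f_d(v)|^2\ge q_*/2$, the first derivatives of $f_d$ and $\Phi_d$ in $(v,d)$ are $O(1)$. Their second derivatives in $v$ are $O(\sqrt N)$. Hence, within distance $e^{-O(n)}$ of a trajectory obeying Eq. 12, an $n$-step composition has first derivatives at most $e^{O(n)}$ and second derivatives in $v$ at most $\sqrt Ne^{O(n)}$.

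We choose three parameters in order.

- Take $n_1=O(\log N)$ with $c_4e^{-n_1/c_4}\le1/N$.
- Take $\rho$ to be a negative power of $N$, so small that these derivative bounds apply within distance $2\rho$ for all $n\le n_1$, and that $2\rho$ times either bound is at most $1/N$.
- Take $n_2=O(\log N)$ with $2c_4e^{-n_2/c_4}\le\rho/4$.

For a good sequence $d_1,\dots,d_n$ with $n\le n_1+n_2$, let $\bar v_j$ be the trajectory with $\bar v_0=v_0$. We claim that, with probability at least $1-\exp(-N^{1/6})$, all such sequences satisfy the following.

1. Eq. 12 holds along $\bar v_j$ with right side $3N^{-2/5}$.
2. If $n=n_1+n_2$, then $|\bar v_n-\Phi_{d_n}\circ\cdots\circ\Phi_{d_{n_1+1}}(v_0)|\le\rho/2$.
3. If $n=n_1+n_2$, then $\Phi=\Phi_{d_n}\circ\cdots\circ\Phi_{d_{n_2+1}}$ maps the ball of radius $\rho$ about $\bar v_{n_2}$ into the ball of radius $\rho/2$ about $\bar v_n$.

First fix the sequence. Eqs. 12 and 13 give properties 1 and 2 with the smaller bounds $2N^{-2/5}$ and $\rho/4$.

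For property 3, apply Step 1 separately for each of the $N$ coordinate vectors $e_i$. Start the second trajectory at the normalization of $\bar v_{n_2}+\rho e_i$. Its final distance from $\bar v_n$ is at most $2\rho/N$. Taylor's theorem gives $|D\Phi(\bar v_{n_2})e_i|\le3/N$, and hence $\|D\Phi(\bar v_{n_2})\|\le3/\sqrt N$. A second application of Taylor's theorem shows that $\Phi$ maps the ball of radius $2\rho$ about $\bar v_{n_2}$ into the ball of radius $\rho/4$ about $\bar v_n$.

Now take a net within the set of good sequences, whose mesh is a sufficiently small fixed power of $1/N$. It has $\exp(O(\log^2N))$ points. The stronger bounds hold at all net points, except with probability

$$\exp\bigl(O(\log^2N)-N^{1/5}\bigr).$$

The derivative bounds in $(v,d)$ transfer properties 1–3 to every good sequence. This proves the claim.

**Step 3: induction over time.** Work on the event of the claim and take any program. For $t\ge n_2$, define

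$$\hat v_t=\Phi_{d_{t-1}}\circ\cdots\circ\Phi_{d_{t-n_2}}(v_0).$$

This is the state obtained by replaying the last $n_2$ actual drives from $v_0$.

During the first $n_2$ steps, property 1 applies to the network itself. One step at a time, it gives Eq. 11, which keeps the drive sequence good. At $t=n_2$ we have $v_t=\hat v_t$.

Suppose that Eq. 11 holds before some time $t\ge n_2$ and that $|v_t-\hat v_t|\le\rho$. Continue $\hat v_t$ under the actual drives for $n_1$ further steps. As long as these drives are good, the choice of $\rho$ keeps this continuation within $1/N$ of the network. Property 1 then bounds the next order-parameter error by

$$3N^{-2/5}+O(1/N)\le N^{-1/3}.$$

So Eq. 11 holds at that step, and the drive sequence remains good. This continues through all $n_1$ steps.

Properties 2 and 3 now apply to $d_{t-n_2},\dots,d_{t+n_1-1}$, and give

$$|v_{t+n_1}-\hat v_{t+n_1}|\le\rho/2+\rho/2=\rho.$$

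The induction therefore continues indefinitely. Eq. 11 holds at every step of every program, which proves Theorem 3. ∎
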